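# A note on the context needed to tune mean-field correlations in spherical and Gaussian kinetic spin models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended-context kinetic spin models have been proposed as solvable generators of sequences with tunable correlations. We ask how much context the tuning requires. We work in the stationary mean-field theory of the spherical and Gaussian models, and measure error uniformly over all lags. For fixed error $\varepsilon<1/3$ and large $H$, we show that the context needed to approximate every autocorrelation vanishing from lag $H$ onward is $(\log H)^{1/\varepsilon+O(1)}$. In the spherical model, such short contexts require very low temperatures in the worst case, for which we give matching bounds. For fractional noise, with correlations decaying as $\tau^{-\alpha}$ and $0<\alpha<1$, the optimal context is instead of order $\varepsilon^{-1/\alpha}$. For this target, the existing Fourier-inversion recipe can be improved by at most a constant factor.

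## I. Introduction

A solvable sequence generator is useful in the theory of learning to the extent that one can control its statistics. With this in mind, Zavatone-Veth and Pehlevan [1] extended asymmetric kinetic spin glasses [2] to contexts of $K$ tokens and derived their dynamical mean-field theory (DMFT). They showed how to obtain a desired stationary autocorrelation by reading the weight correlations off the Fourier modes of the reciprocal spectrum. A single exponential then costs only $K=2$, whatever its time scale. A general target costs one lag for each mode retained.

How short can the context be if we tolerate an error $\varepsilon$ at every lag? In this note, we answer this question for the stationary DMFT of the spherical and Gaussian models. At fixed error, a context polylogarithmic in the range of the correlations always suffices, and the worst-case exponent is $1/\varepsilon$ up to an additive constant. For the power-law correlations of fractional noise, the recipe of [1] has the optimal order as $\varepsilon\to0$.

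The problem is equivalent to uniform approximation of autocorrelations by scalar autoregressions of order $K-1$. The classical Yule–Walker fit matches the first $K-1$ lags [3], and convergence of such fits as the order grows has been studied in detail [4]. For long-memory processes, Godet [5] and Song [6] quantify the cost of finite context, but in forecast risk rather than in the correlations generated. Eldar *et al.* [7] approximate nearly low-rank Toeplitz covariances by a few frequencies on a finite window. We know of no earlier polylogarithmic bound on the autoregressive order that is valid over all lags, nor of the lower bounds below.

Several ingredients are classical. We sample frequencies by Maurey's empirical method [8]. Averaging measures whose Fourier coefficients are large on different ranges is a device from work on thin sets in the tradition of Ivašev-Musatov and Körner [9]. The lower bounds use Dirichlet's pigeonhole argument, Riesz products [10], and a covering argument in the style of Cartan's lemma [11].

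## II. Inspiration: reverse-engineering by Fourier inversion

In the models of [1], the token $\mathbf s_t\in\mathbb R^N$ has density proportional to $\exp(-\beta\sum_{k=1}^K\mathbf s_t^\top\mathbf J_k\mathbf s_{t-k})$. The reference measure is either uniform on the sphere of radius $\sqrt N$ or standard Gaussian. The couplings are centered Gaussians with

$$\mathbb E[(J_k)_{ij}(J_{k'})_{i'j'}]=N^{-1}\delta_{ii'}\delta_{jj'}\Gamma_{kk'}.$$

We allow any positive semidefinite $\Gamma$, scaled so that $\Gamma_{kk}\le1$. Our starting point is the stationary $N\to\infty$ equation derived in [1]:

$$c_\tau=\frac{\delta_{\tau,0}}q+\frac{\beta^2}{q^2}\sum_{k,k'=1}^K\Gamma_{kk'}\,c_{\tau-k+k'}.\tag{1}$$

In the spherical model, $q>0$ is fixed by $c_0=1$. In the Gaussian model $q=1$, and we divide the solution by $c_0$. An *autocorrelation* means a real positive semidefinite sequence equal to $1$ at lag zero.

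**Proposition.** *In either model, the autocorrelations obtained from (1) with context $K$ are exactly the sequences*

$$c_\tau=\int_{-\pi}^{\pi}\frac{e^{i\tau x}}{P(x)}\frac{dx}{2\pi},\qquad c_0=1,\tag{2}$$

*where $P$ is a strictly positive even trigonometric polynomial of degree at most $K-1$. Each can be obtained with a positive definite Toeplitz $\Gamma$.*

*In the spherical model one can take $\beta\le2K^2\max P$, and every realization satisfies $\max P\le1+K\beta$. In the Gaussian model, the stationary solution is the long-time limit of the DMFT from any initial context.*

This is essentially the inversion formula of [1]; Appendix A supplies the details. The recipe there is to take for $P$ the first $K$ Fourier modes of the reciprocal of the target spectrum.

## III. How much context do we need?

We say that a model *$\varepsilon$-approximates* an autocorrelation $r$ if its stationary autocorrelation satisfies $|c_\tau-r_\tau|\le\varepsilon$ for all $\tau\in\mathbb Z$. Let $K(r,\varepsilon)$ be the least context for which some $\beta$ and $\Gamma$ achieve this. By the Proposition, it is the same for both models.

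### A. Arbitrary targets

Let $\mathcal R_H$ be the set of autocorrelations with $r_\tau=0$ for $|\tau|\ge H$.

**Theorem 1.** *Fix $0<\varepsilon<1/3$. There are $C_\varepsilon,a_\varepsilon>0$ such that the following hold for all sufficiently large integers $H$.*

*(a) Every $r\in\mathcal R_H$ is $\varepsilon$-approximated by a model with Toeplitz $\Gamma$ and*

$$K\le C_\varepsilon(\log H)^{1/\varepsilon+1}.$$

*In the spherical case, one can also arrange that $\log\beta\le C_\varepsilon(\log H)^{1/\varepsilon+2}$.*

*(b) There is an $r\in\mathcal R_H$ such that every model that $\varepsilon$-approximates it has*

$$K\ge(\log H)^{1/\varepsilon-3}.$$

*If the model is spherical and $K\le H^{a_\varepsilon}$, then also $\log\beta\ge(\log H)^{1/\varepsilon-2}$.*

In particular, no fixed power of $\log H$ suffices for all accuracies.

### B. Sums of exponentials

The growing exponent already appears in the simplest extension of the example in [1]. At small error, each additional well-separated time scale costs almost exactly one logarithm.

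**Theorem 2.** *Fix an integer $M\ge2$ and $0<\varepsilon\le1/(4M)$. Let $r_\tau=M^{-1}\sum_{j=1}^Me^{-|\tau|/\Lambda^j}$. For all sufficiently large $\Lambda$,*

$$(\log\Lambda)^{M-1-4M^3\varepsilon}\le K(r,\varepsilon)\le(\log\Lambda)^{M-1}.$$

### C. Power laws

Fractional noise [12] has spectral density proportional to $|1-e^{ix}|^{\alpha-1}$ and autocorrelation $r_\tau\asymp(1+|\tau|)^{-\alpha}$. Its correlations fall to size $\varepsilon$ at lags of order $\varepsilon^{-1/\alpha}$. The context must be of that same order.

**Theorem 3.** *Fix $0<\alpha<1$, and let $r$ be the autocorrelation of fractional noise. For $0<\varepsilon<1$,*

$$K(r,\varepsilon)\asymp\varepsilon^{-1/\alpha},$$

*with constants depending only on $\alpha$. Truncating the Fourier series of the reciprocal spectrum attains this order.*

Theorems 1 and 2 are proved in Appendices B and C, and Theorem 3 in Appendix D.

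## IV. Where does the exponent come from?

This section describes the proof of Theorem 1 informally.

### A. Warm-up: a finite window

To match a target only up to lag $H$, it suffices to sample $O(\varepsilon^{-2}\log H)$ frequencies from its spectrum and place a narrow spectral line at each. However, $n$ undamped lines come back into phase by lag $He^{O(n)}$, producing a large echo.

We cannot freely damp the echo away. For a spectrum of the form $1/P$, the positions, multiplicities and weights of the lines determine all their widths up to one common parameter.

### B. Staggering the echoes

We use $G>1/\varepsilon$ groups of lines, each of total weight $1/G$. Their sizes are $B,B^2,\dots,B^G$, with $B\asymp\log H$. Group $g$ follows the target until the logarithm of the lag is of order $B^g$, and it dies out when that logarithm is of order $B^g\log H$. Each group is therefore gone before the next begins to echo, and only weight $1/G$ is ever in error.

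### C. Why can we not do better?

Take a target whose spectrum occupies many nested scales. Zeros of $P$ at one scale make $P$ very large at the next. The model must respond either by multiplying its number of zeros by about $\log H$, or by using lines so narrow that they echo.

In the second case, the echo persists while the logarithm of the lag grows by a factor of about $\log H$. There is room for only about $\log K/\log\log H$ such intervals, and each can carry weight at most $\varepsilon$. Since the total weight is one, $\log K/\log\log H$ must be at least about $1/\varepsilon$.

## V. Conclusions

We have determined the worst-case exponent of the context needed to reverse-engineer a finite-range autocorrelation, up to an additive constant. We have also found the optimal order for fractional noise.

These results concern Eq. (1). We do not prove that the spherical stationary solutions attract the dynamics, and we do not estimate the dimension $N$ needed to observe them. The Ising model, whose stationary equation is nonlinear, is not covered. The additive constant in Theorem 1 remains open.

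## Appendix A: Stationary solutions

Let $W(x)=\beta^2\sum_{k,k'}\Gamma_{kk'}e^{i(k'-k)x}$, so that $0\le W\le K^2\beta^2$. If $\nu$ is the spectral measure of $c$, then (1) reads

$$P\,d\nu=\frac{dx}{2\pi},\qquad P=q-\frac Wq.$$

A zero of the trigonometric polynomial $P$ would make $1/|P|$ non-integrable. As $\nu$ is finite and positive, $P>0$ and (2) follows.

In the spherical model, $1=\int P\,d\nu\ge q-K^2\beta^2/q$. Hence $\max P\le q\le1+K\beta$.

Conversely, given $P=\sum_{|k|<K}p_ke^{ikx}$, take $q=2K^2\max P$ and

$$\beta^2\Gamma_{kk'}=\frac{q\,(q\delta_{kk'}-p_{k-k'})}{K-|k-k'|},\qquad\Gamma_{kk}=1.$$

This matrix is strictly diagonally dominant, hence positive definite. It gives $W=q^2-qP$ and $\beta\le q$. Replacing $\beta$ by $\beta/q$ gives the Gaussian realization.

Finally, the two-time Gaussian DMFT of [1] is

$$C_{t,t'}=\delta_{t,t'}+\beta^2\sum_{k,k'}\Gamma_{kk'}C_{t-k,t'-k'},\qquad t,t'\ge1,$$

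with finitely many nonzero boundary values. Its difference $D$ from the stationary solution solves $D=\Phi D+F$ on this quadrant, where the boundary source $F$ is square-summable. Here $\Phi$ is the restriction of a convolution whose symbol, by Cauchy–Schwarz, has modulus at most $\max W<1$. There is thus a square-summable solution, and causality makes it the only solution. Hence $D_{t,t'}\to0$ at long times. ∎

## Appendix B: Constructions

### 1. Spectra made of narrow lines

Write $\Delta(x,y)=|e^{ix}-e^{iy}|$ and

$$b_m=\frac1{2\pi}\int_{\mathbb R}(1+y^2)^{-m}dy\asymp m^{-1/2}.$$

Let $\psi_m$ be the characteristic function of the probability density proportional to $(1+y^2)^{-m}$. Then

$$|1-\psi_m(t)|\le C|t|,\qquad|\psi_m(t)|\le Cm/|t|.\tag{B1}$$

The first bound holds because $\psi_1(t)=e^{-|t|}$ and the first absolute moments are uniformly bounded for $m\ge2$. The second follows by integration by parts.

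Take at least two distinct points $x_k$ on the circle, integer multiplicities $m_k\ge1$, and weights $w_k>0$ summing to one. Assume these data are symmetric under $x\mapsto-x$. Put $d=\sum_km_k$ and $s_k=\min_{k'\ne k}\Delta(x_k,x_{k'})$. Given $A>0$, define

$$\Pi_k=A\prod_{k'\ne k}\Delta(x_k,x_{k'})^{2m_{k'}},\qquad\gamma_k^{2m_k-1}=\frac{b_{m_k}}{w_k\Pi_k},\tag{B2}$$

$$P(x)=A\prod_k\big(\gamma_k^2+\Delta(x,x_k)^2\big)^{m_k}.$$

This $P$ is positive, even, and of degree $d$.

**Lemma 1.** *If $d$ is large and $\gamma_k\le s_k/d^6$ for all $k$, then, uniformly in $\tau$,*

$$\int\frac{e^{i\tau x}}{P(x)}\frac{dx}{2\pi}=\sum_kw_k\cos(\tau x_k)\,\psi_{m_k}(\gamma_k\tau)+O(1/d).$$

*Proof.* Put $\delta_k=s_k/d^2$. On the arc $|x-x_k|\le2\delta_k$, each quadratic factor with $k'\neq k$ equals $\Delta(x_k,x_{k'})^2(1+O(d^{-2}))$. Therefore

$$P(x)=\Pi_k\big(\gamma_k^2+(x-x_k)^2\big)^{m_k}(1+O(1/d)).$$

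By (B2), the reciprocal of the main term has mass $w_k$ on the real line with respect to $dx/2\pi$. The fraction outside the arc is $O(\sqrt{m_k}\,\gamma_k/\delta_k)=O(d^{-3})$. The arcs thus give the stated sum.

It remains to bound the mass off the arcs. We have $P(x)\ge|p(e^{ix})|^2$, where $p(z)=\sqrt A\prod_k(z-e^{ix_k})^{m_k}$. On the circle $|z-e^{ix_k}|=\delta_k$,

$$|p(z)|^{-2}\le\frac C{\Pi_k\delta_k^{2m_k}}=\frac{Cw_k}{b_{m_k}\delta_k}\Big(\frac{\gamma_k}{\delta_k}\Big)^{2m_k-1}\le\frac{Cw_k}{d^3\delta_k}.$$

The function $1/p$ is analytic outside these circles and vanishes at infinity. Off the arcs, Cauchy's formula gives

$$\frac1{|p(e^{ix})|}\le Cd^{-3/2}\sum_k\frac{\sqrt{w_k\delta_k}}{\Delta(x,x_k)}.$$

Its $L^2$ norm there is at most $Cd^{-3/2}\sum_k\sqrt{w_k}\le C/d$. ∎

Taking $\tau=0$ shows that normalizing $P$ costs only another $O(1/d)$.

### 2. Staggering the groups

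Fix $G=\lfloor1/\varepsilon\rfloor+1$ and $\eta=(\varepsilon-1/G)/2>0$. In the next lemma, limits refer to a large parameter, which will be $H$ or $\Lambda$.

**Lemma 2.** *Consider $G$ groups of lines and thresholds $T_1<\dots<T_{G+1}$. Suppose that:*

1. *the average of $\cos(\tau x_k)$ over group $g$ is within $\eta$ of $r_\tau$ for $|\tau|\le T_g$;*
2. *$\gamma_kT_g\to0$ and $\gamma_kT_{g+1}/d\to\infty$, uniformly over group $g$;*
3. *$\sup_{|\tau|>T_1}|r_\tau|\to0$.*

*Let $c^{(g)}_\tau$ be the average of $\cos(\tau x_k)\psi_{m_k}(\gamma_k\tau)$ over group $g$. Then $G^{-1}\sum_gc^{(g)}$ is uniformly within $\varepsilon-\eta+o(1)$ of $r$.*

*Proof.* By (B1), the error $|c^{(g)}_\tau-r_\tau|$ is at most $\eta+o(1)$ for $|\tau|\le T_g$, and is $o(1)$ for $|\tau|>T_{g+1}$. In between, it is at most $1+o(1)$. Each lag lies in between for at most one group, and $\eta+1/G=\varepsilon-\eta$. ∎

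### 3. Proof of Theorem 1(a)

Let $h=\log H$, $B=\lceil60Gh/\eta^2\rceil$ and $T_g=\exp(\eta^2B^g/4)$. For group $g$, draw $B^g$ independent points from the spectral measure of $r$, and add their mirror images. Give each line multiplicity $B^{G-g}$ and weight $1/(2GB^g)$. Then $d=2GB^G$.

Since $\mathbb E\cos(\tau x)=r_\tau$, Hoeffding's inequality shows that condition 1 fails for group $g$ with probability at most $2T_ge^{-\eta^2B^g/2}=o(1)$. The spectral density is at most $H$, so all distances $\Delta(x_k,x_{k'})$ exceed $H^{-2}$ with probability $1-O(d^2/H)$. Fix a sample with both properties.

Take $A=e^{6dh}$. By (B2), $(2m_k-1)\log(1/\gamma_k)$ lies between $dh$ and $7dh$. In group $g$, this gives

$$GB^gh\le\log(1/\gamma_k)\le14GB^gh.$$

Thus $\gamma_k\le s_k/d^6$. Condition 2 holds because $\log T_g=\eta^2B^g/4$ and $\log T_{g+1}\ge15GB^gh$. Condition 3 holds because $T_1>H$.

Lemmas 1 and 2 now give an $\varepsilon$-approximation for large $H$, uniformly over $r\in\mathcal R_H$. It has $K=d+1=O_\varepsilon(h^G)$ and $\log\max P=O(dh)$. Since $G\le1/\varepsilon+1$, the Proposition completes the proof. ∎

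### 4. The upper bound in Theorem 2

Put $L=\log\Lambda$, $\ell=\log L$ and $B=\lceil\ell^4\rceil$. Constants may depend on $M$ and $\varepsilon$. For the slowest exponential, use one line $x_0=0$ with $m_0=1$ and $w_0=1/M$. For $j=M-1,\dots,1$ in turn, define

$$D_j=L\Big[M-j+2\sum_{j<j'<M}(j'-j)d_{j'}\Big],\qquad a_j=\lceil D_jB^{-G-1/2}\rceil,\qquad d_j=2Ga_jB^G.$$

Band $j$ consists of $G$ groups. For group $g$, draw $a_jB^g$ independent standard Cauchy variables $y$ and place lines at $\pm y\Lambda^{-j}$. Each has multiplicity $B^{G-g}$ and weight $1/(2MGa_jB^g)$. The total multiplicity of band $j$ is

$$d_j\asymp D_j/\ell^2\asymp(L/\ell^2)^{M-j},$$

so $K=d+1\le L^{M-1}$ for large $\Lambda$.

With probability $1-o(1)$, all the numbers $|y|$ and $|y\pm y'|$, for distinct samples, lie in $[L^{-2M},L^{2M}]$. Also, with probability $1-o(1)$, each group average of $\cos(ty)$ is within $\eta$ of $e^{-|t|}$ for all real $|t|\le\exp(\eta^2a_jB^g/16)$. To see this, apply Hoeffding's inequality at accuracy $\eta/2$ on a grid of spacing $L^{-2M-1}$, noting that $a_j\ge L^{1-o(1)}$. Fix such a sample, and choose $A$ so that $\gamma_0=\Lambda^{-M}$.

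For a line $k$ in band $j$,

$$\frac{\Pi_k}{\Pi_0}=\Delta(0,x_k)^{2-2m_k}\prod_{k'\ne0,k}\Big(\frac{\Delta(x_k,x_{k'})}{\Delta(0,x_{k'})}\Big)^{2m_{k'}}.$$

If $k'$ is in band $j'$, the logarithm of the ratio in parentheses is $(j'-j)L+O(\ell)$ for $j'\ge j$, and $O(\Lambda^{-1/2})$ for $j'<j$. Since $\log\Pi_0=ML+O(1)$, (B2) yields

$$(2m_k-1)\log\frac1{\gamma_k\Lambda^j}=D_j+O(\ell d_j)=(1+o(1))D_j.$$

In group $g$, therefore, $\log(1/(\gamma_k\Lambda^j))\asymp a_jB^{g+1/2}$. Lemma 1 applies, and Lemma 2 applies to band $j$ with target $e^{-|\tau|/\Lambda^j}$ and $T_g=\Lambda^j\exp(\eta^2a_jB^g/16)$. The central line contributes $e^{-|\tau|/\Lambda^M}/M$. Summing the bands gives an $\varepsilon$-approximation. ∎

## Appendix C: Lower bounds

Suppose that (2) $\varepsilon$-approximates a target with spectral measure $\mu$, and write $d\nu=dx/(2\pi P)$. The Fejér–Riesz factorization gives

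$$P(x)=A\prod_{k=1}^d|e^{ix}-z_k|^2,\qquad|z_k|<1,\quad d\le K-1.$$

We call the $z_k$ the *zeros* and count them with multiplicity. They are symmetric under conjugation.

For a positive measure $\sigma$, write $\|\sigma\|$ for its mass and $\hat\sigma(\tau)=\int e^{i\tau x}d\sigma$. For a function $\chi$, write $\|\chi\|_*$ for the sum of the moduli of its Fourier coefficients. Then

$$\sup_\tau\big|\widehat{\chi\nu}(\tau)-\widehat{\chi\mu}(\tau)\big|\le\varepsilon\|\chi\|_*.\tag{C1}$$

For $\rho\le\pi$, the triangle $\chi_\rho(x)=(1-|x|/\rho)_+$ has nonnegative Fourier coefficients and $\|\chi_\rho\|_*=1$.

### 1. Narrow lines echo

**Lemma 3.** *Let $T\ge1$ and $Q\ge8$ be integers. Let $\sigma$ be a positive measure with $|\hat\sigma(\tau)|\le\varepsilon'$ for $|\tau|\ge T$. If $E$ is covered by at most $n$ arcs of radius at most $\pi/(TQ^{n+2})$, then*

$$\sigma(E)\le\frac{\varepsilon'+\|\sigma\|/Q}{\cos^2(2\pi/Q)}.$$

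*Proof.* We may take $n$ to be the number of arcs. Among the $Q^{n+1}$ lags $0,T,2T,\dots$, pigeonhole gives $Q$ lags $\tau_1,\dots,\tau_Q$ such that, for each arc center $y$, all the phases $\tau_sy$ lie in one arc of length $2\pi/Q$.

For $x\in E$, the phases $\tau_sx$ are then within $2\pi/Q$ of a common point. Hence $|Q^{-1}\sum_se^{i\tau_sx}|^2\ge\cos^2(2\pi/Q)$ on $E$. Expanding the square shows that its integral against $\sigma$ is at most $\|\sigma\|/Q+\varepsilon'$. ∎

Define the *depth* of $x$ below scale $\rho$ by

$$\Psi_\rho(x)=\sum_k\log_+\frac\rho{|e^{ix}-z_k|}.$$

It satisfies

$$\tfrac12\log P(x)+\Psi_\rho(x)=\tfrac12\log A+\sum_k\log\max(\rho,|e^{ix}-z_k|).\tag{C2}$$

**Lemma 4.** *Let $X$ be an arc, and suppose that at most $n$ zeros lie within distance $\rho$ of $\{e^{ix}:x\in X\}$, where $n\ge1$ is an integer. Let $Z_x(u)$ count the zeros within $\rho e^{-u}$ of $e^{ix}$. For $a,u>0$, put*

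$$E(u)=\{x\in X:\ uZ_x(u)\ge an\}.$$

*(i) The set $E(u)$ is covered by at most $u/a$ arcs of radius $\pi\rho e^{-u}$.*

*(ii) If $R\ge a$, $x\in X$ and $\Psi_\rho(x)\ge Rn(1+\log n)$, then there is an integer $1\le s\le Z_x(R)$ such that $x\in E(u)$ for all $u\in[an/s,Rn/s]$.*

*Proof.* (i) Take a maximal subset of $E(u)$ with pairwise chordal distances exceeding $2\rho e^{-u}$. The discs of radius $\rho e^{-u}$ about its points are disjoint, and each contains at least $an/u$ zeros. There are thus at most $u/a$ points, and maximality gives the covering.

(ii) Order the at most $n$ nonzero terms of $\Psi_\rho(x)$ as $u_1\ge u_2\ge\cdots$. Since $\sum_{s\le n}1/s\le1+\log n$, some $u_s\ge Rn/s$. Then $Z_x(u)\ge s$ for all $u\le Rn/s$. ∎

### 2. Zeros at one scale force depth at the next

Fix $M$, let $\Lambda\to\infty$, and put $L=\log\Lambda$ and $\ell=\log L$. Assume that $d\le\Lambda^{1/8}$. Consider scales $\rho_j=\rho_0\Lambda^{-j}$ for $1\le j\le M$, where $1\le\rho_0\le L$.

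Let $n_j$ count the zeros within $\Lambda^{1/4}\rho_j$ of $1$, so that $n_1\ge\dots\ge n_M$. Let

$$X_j=\{x:\ |x|\le\rho_j,\ P(x)\le L\rho_j\}.$$

The rest of $[-\rho_j,\rho_j]$ has $\nu$-mass at most $1/L$.

**Lemma 5.** *For large $\Lambda$:*

*(i) if $n_j=0$, then $\nu([-\rho_j,\rho_j])\le1/L$;*

*(ii) if $n_{j+1}\ge1$, then $\Psi_{\rho_j}\ge Ln_{j+1}/5-2n_j$ on $X_j$.*

*Proof.* (i) For $|x|\le\Lambda^{1/8}\rho_j$, each ratio $|e^{ix}-z_k|/|1-z_k|$ is within $\Lambda^{-1/8}$ of $1$. So $P$ varies by a bounded factor there, and $\nu([-\rho_j,\rho_j])=O(\Lambda^{-1/8})$.

(ii) Put

$$U(\rho)=\tfrac12\log(A/\rho)+\sum_k\log\max(\rho,|1-z_k|).$$

For $|x|\le\rho$, replacing $e^{ix}$ by $1$ changes a summand of (C2) by at most $2\rho/\max(\rho,|1-z_k|)$. Hence, for $|x|\le\rho_j$,

$$\Big|\tfrac12\log\frac{P(x)}{\rho_j}+\Psi_{\rho_j}(x)-U(\rho_j)\Big|\le2n_j+1.\tag{C3}$$

As $\|\nu\|=1$, some $|x|\le\rho_{j+1}$ has $P(x)\ge\rho_{j+1}/\pi$. So (C3) gives $U(\rho_{j+1})\ge-2n_{j+1}-2$. From the definition of $U$,

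$$U(\rho_j)-U(\rho_{j+1})\ge\tfrac34Ln_{j+1}-\tfrac12L\ge\tfrac14Ln_{j+1}.$$

Inserting these bounds and $P(x)\le L\rho_j$ into (C3) proves the claim. ∎

We now combine Lemmas 4 and 5, assuming that $\log n_1=O(\ell)$. For $j<M$ with $n_{j+1}\ge1$, set

$$R_j=\frac{Ln_{j+1}}{\ell^2n_j},\qquad\lambda_j=\log_+\frac{R_j}{\ell^2}\ \ge\ \ell-4\log\ell-\log\frac{n_j}{n_{j+1}}.\tag{C4}$$

Let $E_j(u)$ be the sets of Lemma 4 for $X=[-\rho_j,\rho_j]$, $\rho=\rho_j$, $n=n_j$ and $a=\ell^2$. If $\lambda_j>0$, Lemma 5 gives

$$\Psi_{\rho_j}\ge n_j(\ell^2R_j/5-2)\ge R_jn_j(1+\log n_j)\quad\text{on }X_j.$$

For each $x\in X_j$ there is therefore an integer $1\le s\le Z_x(\ell^2)$ with

$$x\in E_j(u)\quad\text{for all }u\in[\ell^2n_j/s,\ R_jn_j/s]\subset[\ell^2,Ln_1].\tag{C5}$$

The first interval has length $\lambda_j$ with respect to $du/u$.

### 3. The lower bound in Theorem 2

Take $\rho_0=\ell$. We may assume $d\le\Lambda^{1/8}$ and $n_1\le L^{M-1}$, since otherwise there is nothing to prove.

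For each $j$, let $\chi=\chi_{\rho_j}(1-\chi_{\rho_j/\ell^2})$, so that $0\le\chi\le1$ and $\|\chi\|_*\le2$. The spectrum of $e^{-|\tau|/\Lambda^{j'}}$ is a Poisson kernel of width $\Lambda^{-j'}$. The integral of $\chi$ against it tends to $1$ if $j'=j$, and to $0$ otherwise. By (C1), the measure $\sigma=\chi\nu$ satisfies

$$\|\sigma\|\ge\frac1{2M}-o(1),\qquad|\hat\sigma(\tau)|\le2\varepsilon+o(1)\quad\text{for }|\tau|\ge T=\lceil\ell\Lambda^j\rceil.$$

In particular, every $n_j\ge1$ by Lemma 5(i).

Since $T\rho_j\le2\ell^2$, Lemmas 3 and 4(i), with $Q=\lceil\ell\rceil$, give $\sigma(E_j(u))\le2\varepsilon+o(1)$ for all $u\ge\ell^2$. Integrating against $du/u$ and using (C5),

$$\Big(\frac1{2M}-o(1)\Big)\lambda_j\le(2\varepsilon+o(1))M\ell.$$

Summing (C4) over $j<M$ gives

$$\log n_1\ge(M-1)\big(1-4M^2\varepsilon-o(1)\big)\ell.$$

As $K>n_1$, the bound follows. ∎

### 4. A hard target

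For Theorem 1(b), fix $M$ so large that

$$\frac{1-8\varepsilon/3-1/M}{\varepsilon+1/M}>\frac1\varepsilon-2.8.\tag{C6}$$

Put $\Lambda=H^{1/(4M)}$, $\rho_0=1$, $b=\lfloor L\rfloor$ and $\kappa=\Lambda^{-3M}$. In each band $[\rho_j/4,3\rho_j/4]$, mark $b$ slots of length $\rho_j/(4b)$, separated by gaps of the same length.

Choose one frequency $\theta_k$ in each slot so that $\omega\cdot\theta$ is at distance at least $2\kappa$ from $2\pi\mathbb Z$ for every nonzero $\omega\in\{-2,\dots,2\}^{Mb}$. This can be done greedily. At each step the excluded set has length at most $8\cdot5^{Mb}\kappa$, which is less than the length of any slot.

Our target is

$$r_\tau=\Big(1-\frac{|\tau|}H\Big)_+\frac1{Mb}\sum_k\cos(\theta_k\tau).$$

It is a product of autocorrelations, so it belongs to $\mathcal R_H$. Let $I_k=\{x:\big||x|-\theta_k\big|<\kappa\}$.

**Lemma 6.** *Every $\varepsilon$-approximation of this target satisfies*

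$$\sum_k\min\Big(\nu(I_k),\frac1{Mb}\Big)\ge1-\frac{8\varepsilon}3-o(1).$$

*Proof.* Let $\mathcal D=\{k:\nu(I_k)<1/(Mb)\}$, and let $\delta=\sum_{k\in\mathcal D}(1/(Mb)-\nu(I_k))$ be the total deficit. The mass outside $\bigcup_kI_k$ is at most $\delta$.

For $\omega\in\{-1,0,1\}^{\mathcal D}$, let $|\omega|$ count its nonzero entries, and put

$$g(x)=\sum_{|\omega|\text{ odd}}2^{-|\omega|}\chi_\kappa(x-\omega\cdot\theta).$$

Let $F_\pm(\tau)=\prod_{k\in\mathcal D}(1\pm\cos\theta_k\tau)\ge0$. The Fourier coefficients of $g$ are those of $\chi_\kappa$ multiplied by $(F_+-F_-)/2$. Bounding the modulus of this factor by $(F_++F_-)/2$ gives

$$\|g\|_*\le\sum_{|\omega|\text{ even}}2^{-|\omega|}\chi_\kappa(\omega\cdot\theta)=1.$$

The triangles in $g$ do not overlap. Thus $g\le1/2$ on $I_k$ for $k\in\mathcal D$, $g=0$ on the other $I_k$, and $g\le1/8$ elsewhere. It follows that

$$\int g\,d\nu\le\frac12\Big(\frac{|\mathcal D|}{Mb}-\delta\Big)+\frac\delta8.$$

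The measure $\mu$ is an average of Fejér kernels of width $1/H=o(\kappa)$, so $\int g\,d\mu\ge|\mathcal D|/(2Mb)-o(1)$. By (C1), $3\delta/8\le\varepsilon+o(1)$. ∎

### 5. Proof of Theorem 1(b)

Set $a_\varepsilon=1/(32M)$. We may assume $K\le H^{a_\varepsilon}=\Lambda^{1/8}$. We claim that

$$n_1\ge L^{1/\varepsilon-2.9}.\tag{C7}$$

In proving this, we may assume $n_1\le L^{1/\varepsilon}$, so that (C5) applies.

Call a frequency in band $j$ *crowded* if more than $\ell n_j/L$ zeros lie within $\rho_j/(20b)$ of $e^{i\theta_k}$. These discs are disjoint, so each band has at most $L/\ell=o(b)$ crowded frequencies.

Let $V_j$ be the intersection of $X_j$ with the union of the $I_k$ for the uncrowded frequencies of band $j$. The sets $V_j$ are disjoint. Put $v_j=\min(\nu(V_j),1/M)$. Lemma 6 gives $\sum_jv_j\ge1-8\varepsilon/3-o(1)$. By Lemma 5(i), there is a largest index $J$ with $n_J\ge1$, and

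$$\sum_{j<J}v_j\ge1-\frac{8\varepsilon}3-\frac1M-o(1).\tag{C8}$$

For $x\in V_j$ we have $Z_x(\ell^2)\le\ell n_j/L$. This uses $\kappa+\rho_je^{-\ell^2}<\rho_j/(20b)$ and the conjugation symmetry of the zeros. The interval in (C5) therefore lies in $[\ell L,Ln_1]$.

For $u\ge\ell L$, the union $\bigcup_{j<J}E_j(u)$ is covered by at most $Mu/\ell^2$ arcs of radius at most $\pi e^{-u}$. Since $\log H=4ML$, Lemma 3 applies to this union with $\sigma=\nu$, $T=H$ and $Q=\lceil\ell\rceil$. Its mass is at most $\varepsilon+o(1)$. Integrating against $du/u$ gives

$$\sum_{j<J}v_j\lambda_j\le(\varepsilon+o(1))\log n_1.$$

On the other hand, (C4) and $v_j\le1/M$ give

$$\sum_{j<J}v_j\lambda_j\ge(\ell-4\log\ell)\sum_{j<J}v_j-\frac1M\log n_1.$$

Together with (C6) and (C8), these inequalities prove (C7). The bound on $K$ follows from $K>n_1$ and $L=(\log H)/(4M)$.

For the temperature, let $p(z)=\sqrt A\prod_k(z-z_k)$. The maximum principle, applied to $p$ inside the unit disc and to $p(z)/z^d$ outside, gives $|p|\le e\sqrt{\max P}$ on $|z-1|\le1/d$.

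Divide $p$ by the $n_1$ factors whose zeros lie within $\Lambda^{-3/4}$ of $1$, and apply the maximum principle on this small disc. For $|x|\le1/\Lambda$, we obtain

$$P(x)\le e^2(4d\Lambda^{-3/4})^{2n_1}\max P\le e^2\Lambda^{-n_1}\max P.$$

Some such $x$ has $P(x)\ge1/(\pi\Lambda)$, since $\|\nu\|=1$. By the Proposition, $1+K\beta\ge\max P\ge\Lambda^{n_1-2}$. Hence $\log\beta\ge(n_1-3)L\ge(\log H)^{1/\varepsilon-2}$ for large $H$. ∎

## Appendix D: Power laws

Constants in this appendix depend only on $\alpha$. Write $d\mu=f\,dx/2\pi$, with $f\propto|1-e^{ix}|^{\alpha-1}$. We use the standard recursion [12] for the Fourier coefficients $a_k$ of $|1-e^{ix}|^s$, where $0<|s|<1$:

$$a_0>0,\qquad a_{k+1}=\frac{k-s/2}{k+1+s/2}\,a_k\quad(k\ge0).$$

### 1. Truncating the reciprocal spectrum

The recursion, and the vanishing of $1/f$ at zero, give

$$\frac1f=\sum_{k\ge1}p_k(1-\cos kx),$$

with $p_k\asymp k^{\alpha-2}$ positive and decreasing. Its Fourier truncation is

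$$P_K=\sum_{k<K}p_k(1-\cos kx)+\sum_{k\ge K}p_k.$$

This is strictly positive and at least $1/(2f)$. Summation by parts gives $|P_K-1/f|\le CK^{\alpha-2}/|x|$. Therefore

$$\int\Big|\frac1{P_K}-f\Big|\,dx\le C\int_0^{1/K}x^{\alpha-1}dx+CK^{\alpha-2}\int_{1/K}^\pi x^{2\alpha-3}dx\le CK^{-\alpha}.$$

After normalization, this proves the upper bound in Theorem 3.

### 2. Bounding the spectrum by the zeros

For the lower bound, use the notation of Appendix C. Put $H=\lceil\varepsilon^{-1/\alpha}\rceil$ and assume $K\le H$. By (C1),

$$\nu([-\rho,\rho])\le C\rho^\alpha\qquad(1/H\le\rho\le\pi).\tag{D1}$$

Define a smoothed zero count, which increases with $\rho$, and a mean logarithmic error:

$$n(\rho)=\sum_k\frac{\rho^2}{(\rho+|1-z_k|)^2},\qquad\mathcal E(\rho)=\frac1\rho\int_0^\rho|\log(Pf)|\,dx.$$

**Lemma 7.** *There is a constant $Y_0$ such that, if $\rho\le\pi$, $Y=H\rho\ge Y_0$ and $n(\rho)\le Y^2$, then $\mathcal E(\rho)\le C+Y^{-\alpha/3}n(\rho)$.*

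*Proof.* Split $[0,\rho]$ into $M=\lceil Y^{\alpha/2}\rceil$ intervals $I$ of length $\lambda=\rho/M$. We first find a point in each where both $P$ and the depth are controlled.

Let $\chi$ be the triangle of height one supported on $I$, and let $\sigma=\chi\nu$. By (C1) and (D1),

$$\|\sigma\|\gtrsim\rho^\alpha/M\asymp\varepsilon Y^{\alpha/2},\qquad\|\sigma\|\le C\varepsilon Y^\alpha.$$

The $k$th Fourier coefficient of $\chi$ is $O(1/(\lambda k^2))$. In the convolution giving $\widehat{\chi\mu}$, separate the lags of $r$ below and above $H$. For $|\tau|\ge2H$, this gives

$$|\hat\sigma(\tau)|\le C\varepsilon+\frac{CH^{1-\alpha}}{\lambda H^2}\le C\varepsilon.$$

Let $n_I$ count the zeros within $\lambda$ of the arc $I$. Each zero is counted for boundedly many intervals, so $\sum_In_I\le Cn(\rho)\le CY^2$.

If $n_I=0$, then $\Psi_\lambda=0$ on $I$. Otherwise, apply Lemma 4 at scale $\lambda$ with $a=\log^2Y$ and $R=ea$. Lemma 3, with $T=2H$ and $Q=\lceil Y\rceil$, gives $\sigma(E(u))\le C\varepsilon$ for $u\ge a$. Integrating over $[a,Rn_I]$ against $du/u$,

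$$\sigma\{\Psi_\lambda\ge Rn_I(1+\log n_I)\}\le C\varepsilon\log Y<\|\sigma\|/2.$$

Also, $\sigma\{P>\lambda/\|\sigma\|\}\le\|\sigma\|/(2\pi)$. In either case, some $x_I\in I$ satisfies

$$P(x_I)\le C\rho^{1-\alpha},\qquad\Psi_\lambda(x_I)\le Cn_I\log^3Y.$$

Next we bound the variation of $\Xi=\frac12\log P+\Psi_\lambda$ on $[0,\rho]$, using (C2). At most $25n(\rho)$ zeros have $|1-z_k|\le4\rho$. Each contributes variation $O(\log Y)$, since its term has boundedly many monotone pieces and takes values in $[\log\lambda,\log5\rho]$.

The remaining zeros contribute an even function on $[-\rho,\rho]$. Its second derivative is $O(\sum|1-z_k|^{-2})=O(n(\rho)/\rho^2)$, where the sum runs over these zeros. Its variation is therefore $O(n(\rho))$.

On $I$, we have $\frac12\log P\le\Xi(x_I)+\operatorname{Var}_I\Xi$. Averaging over the intervals,

$$\frac1\rho\int_0^\rho\log_+(P\rho^{\alpha-1})\,dx\le C+\frac{Cn(\rho)\log^3Y}M.$$

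The mean of $\log_+(f\rho^{1-\alpha})$ is bounded, so this controls the positive part of $\log(Pf)$. The negative part is at most $1/(Pf)\le C\rho^{1-\alpha}/P$, whose mean is bounded by (D1). ∎

### 3. Bounding the zeros by the spectrum

Call $\rho$ *dyadic* if $\rho=\pi2^{-j}$ for an integer $j\ge0$.

**Lemma 8.** *For dyadic $\rho<1$,*

$$n(\rho)\le1+\rho d+C\sum_{j\ge0,\ 2^j\rho\le\pi}2^{-j}\,\mathcal E(2^j\rho).$$

*Proof.* The Poisson integral of $\log P$ at a real point $t\in(0,1)$ is $h(t)=\log A+\sum_k\log|1-tz_k|^2$. At $t=1-\rho$,

$$d-th'(t)=\sum_k\frac{1-|tz_k|^2}{|1-tz_k|^2}\ge\frac{n(\rho)}\rho.$$

The Poisson integral of $\log f$ is $(\alpha-1)\log(1-t)$ plus a constant. The $t$-derivative of the Poisson kernel is $O(1/(\rho^2+x^2))$. Thus

$$\rho|h'(t)|\le1+C\int_0^\pi\frac{\rho\,|\log(Pf)|}{\rho^2+x^2}\,dx.$$

Splitting the integral into dyadic pieces proves the lemma. ∎

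### 4. Completing the proof of Theorem 3

We claim that, for suitable constants $C_1$ and $Y_1$,

$$n(\rho)\le C_1(1+\rho d)\quad\text{for all dyadic }\rho\ge Y_1/H.\tag{D2}$$

For $\rho>1$, this follows from $n(\rho)\le d$. We proceed downward through the dyadic scales.

At a new scale $\rho$, monotonicity and the induction hypothesis give $n(\rho')\le2C_1(1+\rho'd)$ for all dyadic $\rho'\ge\rho$. If $Y_1\ge\max(Y_0,4C_1)$, this is at most $(H\rho')^2$. Lemma 7 then applies at each such scale, and Lemma 8 gives

$$n(\rho)\le C\big(1+C_1Y_1^{-\alpha/3}\big)(1+\rho d).$$

Choosing first $C_1$ and then $Y_1$ large closes the induction.

By (D2) and Lemma 7, both $n(\rho)$ and $\mathcal E(\rho)$ are bounded by a constant $C_2$ for dyadic $\rho\in[Y_1/H,1/K]$. If $H/K$ is large, it follows that at most $9C_2$ zeros lie within $1/K$ of $1$.

Fix a large power of two $S$. If $H/K$ exceeds a constant depending on $S$ and $\alpha$, pigeonhole gives a dyadic $\rho$ such that

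$$[\rho/S,S^2\rho]\subset[Y_1/H,1/K]$$

and the smaller interval contains none of the distances $|1-z_k|$. Let $s\le9C_2$ count the zeros with $|1-z_k|<\rho/S$.

On $[\rho/2,S\rho]$, each of these zeros contributes $2\log x+O(1)$ to $\log P$. The contribution of the others varies by $O(n(S\rho))=O(1)$, as in the proof of Lemma 7. Hence

$$\log(Pf)=(2s-1+\alpha)\log x+\text{const}+O(1),$$

with an error bounded independently of $S$.

Since $s$ is a nonnegative integer, $|2s-1+\alpha|\ge1-\alpha$. The means of $\log(Pf)$ over $[\rho/2,\rho]$ and $[S\rho/2,S\rho]$ therefore differ by at least $(1-\alpha)\log S-O(1)$. But each has modulus at most $2C_2$, which is a contradiction once $S$ is large enough in terms of $\alpha$. Thus $H/K$ is bounded, and $K\gtrsim\varepsilon^{-1/\alpha}$. ∎
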